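\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\cF}{c_{\mathcal F}}

\begin{document}

\title{Universal Online Trading with Transaction Costs\\
Based on Calibration of Shadow Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a deterministic trading strategy that competes with every
stationary strategy from a given RKHS (Reproducing Kernel Hilbert Space) when
both traders pay proportional transaction costs. V'yugin and Trunov proved a
regret bound $O(n^{3/4+\epsilon})$ for $n$ steps without costs. If the price
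moves by at most $\sigma$ per step and the cost is $\gamma$ per share, existing
methods for learning with movement costs give a bound of order
$(\sigma+\gamma)\sqrt n$. We obtain the order $\sqrt{n\sigma(\sigma+2\gamma)}$.
A second variant of the strategy has regret of order
$\sqrt{(\sigma+\gamma)(G+\gamma)}$, where $G$ is the net gain of a trader who
knows all prices in advance. For $\gamma>0$ this regret stays bounded when a
fixed continuous price path is traded at higher and higher frequency. Both
bounds extend to general classes of strategies, and we prove lower bounds that
match them asymptotically, including the leading constants. The trader takes
the best response to forecasts that are calibrated against a shadow price,
which is defined by the forecasts themselves. The upper bounds hold for every
sequence of prices.
\end{abstract}

\section{Introduction}\label{intro}

One way to make decisions without a statistical model is to compute forecasts
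that pass suitable tests, and then to act as if these forecasts were correct.
The basic tests are those of calibration \citep{Daw82,FV98}: the forecast
errors should nearly cancel on the steps selected by a checking rule. The
defensive forecasting method of \citet{VTS05} produces forecasts that pass
continuous tests of this kind.

\citet{VT12} applied this approach to trading in one stock. At step $i$,
{\it Trader} sees a signal $\x_i$, holds $M_i$ shares, and gains
$M_i(S_i-S_{i-1})$, where $S_i\in[0,1]$ is the price. A stationary strategy
holds $D(\x_i)$ shares for a fixed function $D$. The regret is the gain of $D$
minus the gain of {\it Trader}. Their main theorem gives a randomized strategy
with values $\pm1$ whose regret is, with probability $1-\delta$, at most
\begin{equation}\label{old}
52(\cF^2+1)^{1/4}n^{3/4+\epsilon}+\|D\|_\F\sqrt{(\cF^2+1)n}
+\sqrt{2n\ln(2/\delta)}
\end{equation}
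for all $D$ with $\|D\|_\infty\le1$ in an RKHS $\F$ with embedding constant
$\cF$. They point out that the strategy trades too often to be used when
transactions have a cost.

Without costs, the correct order in $n$ is known. For binary outcomes,
\citet{Vov05} had already obtained regret $O((1+\|D\|_\F)\sqrt n)$ by defensive
forecasting, and online gradient descent gives the order $\sqrt n$ on a ball of
$\F$ for real outcomes. Work on omniprediction obtains nearly this order for
many loss functions at once \citep{OKK25}. So we do not claim the removal of
the term $n^{3/4+\epsilon}$ as new, although it follows from our theorem. Our
subject is the optimal form of (\ref{old}) at every level of costs.

Suppose that each share bought or sold costs $\gamma$, and that
$|S_i-S_{i-1}|\le\sigma$. In high frequency trading $\sigma$ is much smaller
than $\gamma$. Costs were added to the universal portfolios of \citet{Cov91} by
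\citet{BK99}, and \citet{BB00} showed how to combine finitely many algorithms
that pay for movement. For a benchmark that never changes its position, regret
of order $\sqrt{n\sigma(\sigma+\gamma)}$ is known \citep{Gof14,ZCP22}. Gofer
also proved that the quadratic variation alone cannot bound the regret. The
strongest general results we know are those of \citet{QJEZ26} and
\citet{JEQZ26}. For convex losses with subgradients $g_i$ and movement costs
$\lambda_i$, the regret to a fixed point $u$ is
$\tilde O\bigl(\|u\|(\sum_i\|g_i\|^2+\lambda_i\|g_i\|)^{1/2}\bigr)$, up to
lower order terms.

A stationary strategy, however, trades whenever the signal changes. Its loss at
step $i$ is
\[
-D(\x_i)(S_i-S_{i-1})+\gamma|D(\x_i)-D(\x_{i-1})|.
\]
The results above apply through the reduction for losses with memory
\citep{AHM15}, with $\lambda_i=\gamma\cF$. But the subgradient of this loss can
be of order $\gamma\cF$ even when the price does not move. The resulting bound
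has the order $\cF\|D\|_\F(\sigma+\gamma)\sqrt n$, and it grows without limit
with the frequency of trading.

Our main result, Theorem~\ref{main} (Section~\ref{sec-rkhs}), gives a
deterministic strategy whose regret, net of costs, is at most
\begin{equation}\label{new}
\sqrt{(\|D\|_\F^2+1)(\cF^2+1)V_n}
\end{equation}
for all $n$ and all $D\in\F$ with $\|D\|_\infty\le1$. Here $V_n$ is a
modification of the quadratic variation of the price that accounts for costs.
For the two main variants of the strategy,
\begin{equation}\label{twoV}
V_n\le n\sigma(\sigma+2\gamma)
\qquad\text{and}\qquad
V_n\le(\sigma+4\gamma)(G_n+\gamma)+\gamma^2,
\end{equation}
where $G_n$ is the largest net gain available in hindsight. The first bound
improves the known one by a factor of order $\sqrt{1+\gamma/\sigma}$. The
second has no explicit dependence on $n$. For example, let $\gamma>0$ be fixed
and let a fixed continuous path be sampled $n$ times, with $\sigma$ of order
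$n^{-1/2}$. Then the known bound is $O(n^{1/2})$, and ours are $O(n^{1/4})$ and
$O(1)$. The strategy needs no advance knowledge of $n$, $\sigma$, $G_n$ or
$\|D\|_\F$, and the cost may vary in time. Theorem~\ref{one-share} gives a
randomized version with values $\pm1$.

The method uses a shadow price, that is, a fictitious price between the bid and
the ask at which all trades of {\it Trader} take place. This notion comes from
stochastic finance \citep{JK95,KMK10}, where the law of the price is known. In
Section~\ref{sec-cal} we construct a shadow price online, for an arbitrary
price sequence. It is the projection of the current forecast onto the bid--ask
interval, and it also serves as the outcome for the previous forecast. This
construction is the new ingredient of the paper. The passage from calibration
to regret then follows \citet{Vov05} and \citet{VT12}.

In Section~\ref{sec-univ} we deduce universal consistency with costs. In
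Section~\ref{sec-disc} we treat an arbitrary class $\D$ of strategies and obtain
regret $C(\D)\sqrt V$ under the constraint $V_n\le V$, where the constant
$C(\D)$ does not depend on the costs. In Section~\ref{sec-low} we prove that
this constant is asymptotically optimal for every class, every $\gamma$ and
every $\sigma$, when the constraint is imposed in expectation. We also show
that, for Gaussian and Sobolev kernels on the line, the minimax regret in $n$
steps against strategies of norm at most $B$ is
$(1+o(1))\cF B\sqrt{n\sigma(\sigma+2\gamma)}$.

\section{Preliminaries}\label{sec-pre}

Let $X$ be a set of signals and $\F$ an RKHS on $X$ with kernel $K$ and feature
map $\Phi(x)=K(x,\cdot)$, so that $D(x)=(D\cdot\Phi(x))$ for $D\in\F$. We assume
that $\cF=\sup_x\|\Phi(x)\|_\F$ is finite. For any sequence we write
$\Delta z_i=z_i-z_{i-1}$.

The game is defined in Fig.~\ref{protocol}. {\it Stock Market} is called
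oblivious if its moves do not depend on those of {\it Trader}. We assume this
only where it is stated.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.9\textwidth}{
{\bf Trading protocol with transaction costs.}\\
A price $S_0\in\R$ and a cost $\gamma_0\ge0$ are given, and $M_0=0$.\\
{\bf FOR} $i=1,2,\dots$\\
\hspace*{1em}{\it Stock Market} shows a signal $\x_i\in X$.\\
\hspace*{1em}{\it Trader} chooses a position $M_i\in[-1,1]$ and pays
$\gamma_{i-1}|M_i-M_{i-1}|$.\\
\hspace*{1em}{\it Stock Market} shows a price $S_i\in\R$ and a cost
$\gamma_i\ge0$.\\
\hspace*{1em}{\it Trader} gains $M_i\Delta S_i$.\\
{\bf ENDFOR}}}
\caption{Trading protocol with transaction costs}\label{protocol}
\end{figure}

The net gain of a sequence of positions $m_i\in[-1,1]$, with $m_0=0$, is
\[
\K_n(m)=\sum_{i=1}^n\bigl(m_i\Delta S_i-\gamma_{i-1}|\Delta m_i|\bigr).
\]
We write $\K_n(D)$ when $m_i=D(\x_i)$, and we put $G_n=\max_m\K_n(m)$. The game
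of \citet{VT12} is the case $\gamma_i=0$, $S_i\in[0,1]$. We speak of a
{\it $(\gamma,\sigma)$-market} if $\gamma_i=\gamma$ and $|\Delta S_i|\le\sigma$
for all $i$.

Let $J_i=[S_i-\gamma_i,S_i+\gamma_i]$. Its left endpoint is the bid and its
right endpoint is the ask. Let $\Pi_i(p)$ be the point of $J_i$ nearest to $p$.
For any points $z_i\in J_i$, $0\le i\le n$, summation by parts gives
\begin{equation}\label{parts}
\K_n(m)=\sum_{i=1}^n m_i\Delta z_i+m_n(S_n-z_n)-\sum_{i=1}^n\ell_i,
\end{equation}
where
\[
\ell_i=\gamma_{i-1}|\Delta m_i|-(z_{i-1}-S_{i-1})\Delta m_i,
\qquad 0\le\ell_i\le2\gamma_{i-1}|\Delta m_i|.
\]

A {\it reference price} is a sequence $r_i\in J_i$ such that $r_i$ is computed
from $J_0,\dots,J_i$. Its {\it variation} is
\begin{equation}\label{defV}
V_n=\sum_{i=1}^n v_i+(S_n-r_n)^2,\qquad
v_i=\max_{z\in J_i}\bigl((z-r_{i-1})^2-(z-r_i)^2\bigr).
\end{equation}
The expression under the maximum equals $(\Delta r_i)^2+2(z-r_i)\Delta r_i$.
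Without costs, $V_n=\sum_{i\le n}(\Delta S_i)^2$. If all $J_i\subseteq[0,1]$,
then $V_n\le n+1$.

All our upper bounds hold for any rule for the reference price, fixed before the
game. Two rules are of main interest. The {\it mid price} $r_i=S_i$ gives
\[
V_n^{\rm mid}=\sum_{i=1}^n|\Delta S_i|\,(|\Delta S_i|+2\gamma_i).
\]
The {\it lazy price} is defined by $r_0=S_0$ and $r_i=\Pi_i(r_{i-1})$. It
equals the bid after a move up and the ask after a move down. Hence
\[
V_n^{\rm lazy}=\sum_{i=1}^n|\Delta r_i|\,(|\Delta r_i|+4\gamma_i)+(S_n-r_n)^2.
\]
The lazy price is the play operator of hysteresis theory, and its total
variation is closely related to the truncated variation of \citet{Loc13}. The
batching of gradients in \citet{ZCP22} and \citet{QJEZ26} has a similar purpose.

\begin{lemma}\label{lazy}
In a $(\gamma,\sigma)$-market, $V_n^{\rm mid}\le n\sigma(\sigma+2\gamma)$ and
\[
4\gamma(G_n-\gamma)\le V_n^{\rm lazy}\le(\sigma+4\gamma)(G_n+\gamma)+\gamma^2.
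\]
If $\gamma>0$ and $S_0,\dots,S_n$ are the values of a fixed continuous function
on $[0,1]$ at increasing times, then $V_n^{\rm lazy}$ is bounded by a constant
that depends neither on $n$ nor on these times.
\end{lemma}
{\it Proof.} The bound for the mid price is immediate. Let $r$ be the lazy price
and $T=\sum_{i\le n}|\Delta r_i|$. Since $r_{i-1}+\Delta S_i\in J_i$, we have
$|\Delta r_i|\le\sigma$. Thus
$4\gamma T\le V_n^{\rm lazy}\le(\sigma+4\gamma)T+\gamma^2$, and it suffices to
show that $|G_n-T|\le\gamma$.

Use (\ref{parts}) with $z=r$. It gives $G_n\le T+\gamma$. Conversely, let $m_i$
be the sign of the first nonzero number among $\Delta r_i,\dots,\Delta r_n$, or
$0$ if there is none. Then $\sum_i m_i\Delta r_i=T$, $m_n(S_n-r_n)\ge0$ and
$\ell_1\le\gamma$. If $i\ge2$ and $\Delta m_i\ne0$, then $\Delta r_{i-1}\neq0$.
In this case $r_{i-1}=S_{i-1}-\gamma m_{i-1}$ and $\Delta m_i$ has the sign of
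$-m_{i-1}$, so $\ell_i=0$. Therefore $G_n\ge T-\gamma$.

For the last claim, split $[0,1]$ into $N$ closed intervals on each of which the
function oscillates by at most $\gamma$. Let $z_i$ be its value at the left
endpoint of the first interval that contains the $i$th sampling time. Then
$z_i\in J_i$ and $\sum_i|\Delta z_i|\le(N-1)\gamma$. By (\ref{parts}),
$G_n\le N\gamma$. Also, we can take $\sigma=N\gamma$. $\triangle$

\medskip
We shall round positions by means of a threshold. For $m\in[-1,1]$ and
$u\in(-1,1)$, put $\chi_m(u)=1$ if $u<m$ and $\chi_m(u)=-1$ otherwise. Let $U$
be uniformly distributed on $(-1,1)$, and let $\|g\|_q=(E|g(U)|^q)^{1/q}$. Then
\[
E\chi_m(U)=m,\qquad E\chi_m(U)\chi_{m'}(U)=1-|m-m'|,
\]
and the map $m\mapsto\chi_m$ is continuous into $L^q$ for finite $q$.

\section{Well-calibrated forecasting of shadow prices}\label{sec-cal}

At step $i$, after seeing $\x_i$, {\it Trader} computes a forecast $p_i\in\R$.
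A {\it best response} to a forecast $p$ is a position $m\in[-1,1]$ that
maximizes $m(p-S_{i-1})-\gamma_{i-1}|m-M_{i-1}|$. Write $J_{i-1}=[b,a]$. The
pairs $(p,m)$ in which $m$ is a best response to $p$ form the polygonal line
\[
\Gamma_i:\quad(-\infty,-1)\to(b,-1)\to(b,M_{i-1})\to(a,M_{i-1})\to(a,1)
\to(+\infty,1).
\]
In particular, there is no trade while the forecast lies strictly between the
bid and the ask. {\it Trader} will always choose $(p_i,M_i)\in\Gamma_i$. Define
the {\it shadow price} by
\[
s_{i-1}=\Pi_{i-1}(p_i).
\]
On each of the five pieces of $\Gamma_i$ we have
\begin{equation}\label{br}
(s_{i-1}-S_{i-1})\Delta M_i=\gamma_{i-1}|\Delta M_i|,\qquad
M_i(p_i-s_{i-1})=|p_i-s_{i-1}|.
\end{equation}

We regard $p_i$ as a forecast of the next shadow price $s_i=\Pi_i(p_{i+1})$.
When the game is evaluated after $n$ steps, the last forecast is compared with
the actual price. So the forecast errors are
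\[
e_{i,n}=s_i-p_i\quad(i<n),\qquad e_{n,n}=S_n-p_n.
\]
Without costs these are the ordinary errors $S_i-p_i$. Put
\begin{equation}\label{wg}
w_n=\sum_{i=1}^n e_{i,n}\Phi(\x_i),\qquad g_n=\sum_{i=1}^n e_{i,n}\chi_{M_i}.
\end{equation}
The vector $w_n$ records the calibration errors for all checking rules
$D(\x_i)$, $D\in\F$. The function $g_n$ records them for all threshold rules
applied to the position.

\begin{theorem}\label{calib}
For any $q\ge2$ and $\rho>0$, there is a deterministic method of choosing
$(p_i,M_i)\in\Gamma_i$ such that, for all $n$,
\begin{equation}\label{calib-eq}
\|w_n\|_\F^2+\frac{\rho^2}{q-1}\|g_n\|_q^2\le(\cF^2+\rho^2)V_n.
\end{equation}
\end{theorem}
{\it Proof.} We begin with a statement about a general potential function. It
will be used again in Section~\ref{sec-disc}.

\begin{proposition}\label{general}
Let $H$ be a continuous convex function on a normed space $\mathcal E$, let
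$\Psi:X\times[-1,1]\to\mathcal E$ be continuous in its second argument, and let
$\lambda>0$. Suppose that the function $t\mapsto H(W+t\Psi(x,m))-\lambda t^2$ is
concave on $\R$ for all $W$, $x$ and $m$. Then there is a deterministic method
of choosing $(p_i,M_i)\in\Gamma_i$ such that, for all $n$,
\[
H\Bigl(\sum_{i=1}^n e_{i,n}\Psi(\x_i,M_i)\Bigr)\le H(0)+\lambda V_n.
\]
\end{proposition}
{\it Proof.} Let $h(t)=H(W+t\Psi(x,m))$. Since $h$ is convex and
$h(t)-\lambda t^2$ is concave, the one-sided derivatives of $h$ coincide. Put
$A(W,x,m)=h'(0)$. Then
\begin{equation}\label{smooth}
0\le H(W+t\Psi(x,m))-H(W)-tA(W,x,m)\le\lambda t^2
\end{equation}
for all $t$. By (\ref{smooth}), $A$ is the uniform limit of the quotients
$(h(t)-h(0))/t$ as $t\to0$. Hence $A$ is continuous in $(W,m)$.

Write $\Psi_j=\Psi(\x_j,M_j)$. Put $W_0(z)=0$ and, for $i\ge1$ and $z\in J_i$,
\[
W_i(z)=\sum_{j=1}^{i-1}(s_j-p_j)\Psi_j+(z-p_i)\Psi_i .
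\]
The function $W_{i-1}$ is known at the start of step $i$. {\it Trader} chooses
as $(p_i,M_i)$ the first point $(p,m)$ of $\Gamma_i$ such that
\begin{equation}\label{root}
2\lambda(p-r_{i-1})=A\bigl(W_{i-1}(\Pi_{i-1}(p)),\x_i,m\bigr).
\end{equation}
The right-hand side is a continuous function of
$(\Pi_{i-1}(p),m)\in J_{i-1}\times[-1,1]$, so it is bounded. The left-hand side
runs from $-\infty$ to $+\infty$ along $\Gamma_i$. By the intermediate value
theorem the set of solutions is nonempty. It is also compact, so the choice is
well defined.

We prove by induction that
\begin{equation}\label{invariant}
H(W_i(z))\le H(0)+\lambda\Bigl(\sum_{j=1}^i v_j+(z-r_i)^2\Bigr)
\qquad\text{for all }z\in J_i.
\end{equation}
This is clear for $i=0$. For $i\ge1$ we have
$W_i(z)=W_{i-1}(s_{i-1})+(z-p_i)\Psi_i$. By (\ref{smooth}) and (\ref{root}),
\begin{align*}
H(W_i(z))-H(W_{i-1}(s_{i-1}))
&\le\lambda\bigl(2(p_i-r_{i-1})(z-p_i)+(z-p_i)^2\bigr)\\
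&=\lambda\bigl((z-r_{i-1})^2-(p_i-r_{i-1})^2\bigr)\\
&\le\lambda\bigl(v_i+(z-r_i)^2-(s_{i-1}-r_{i-1})^2\bigr).
\end{align*}
The last line uses the definition (\ref{defV}) of $v_i$ and the inequality
$|s_{i-1}-r_{i-1}|\le|p_i-r_{i-1}|$. This inequality holds because $s_{i-1}$ is
the projection of $p_i$ onto an interval that contains $r_{i-1}$. Adding
(\ref{invariant}) for $i-1$ at the point $s_{i-1}$, we obtain (\ref{invariant})
for $i$. The case $i=n$, $z=S_n$ proves the proposition. $\triangle$

\medskip
To prove Theorem~\ref{calib}, take $\mathcal E=\F\times L^q$ and
\[
\Psi(x,m)=(\Phi(x),\chi_m),\qquad
H(w,g)=\|w\|_\F^2+\frac{\rho^2}{q-1}\|g\|_q^2,\qquad\lambda=\cF^2+\rho^2.
\]
Only the concavity condition has to be checked. The second derivative of
$\|w+t\Phi(x)\|_\F^2$ is at most $2\cF^2$. Let $f=g+t\chi_m$ and
$\psi(t)=\|f\|_q^2$. We claim that $\psi''\le2(q-1)$. If $\psi(t_0)=0$ for some
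$t_0$, then $\psi(t)=(t-t_0)^2$ and the claim holds. Otherwise
$N(t)=E|f(U)|^q$ is positive and twice differentiable, and $\psi=N^{2/q}$. Since
$2/q\le1$ and $\chi_m^2=1$,
\[
\psi''\le\frac2qN^{2/q-1}N''=2(q-1)\|f\|_q^{2-q}E|f(U)|^{q-2}\le2(q-1)
\]
by H\"older's inequality. So $H$ has second derivative at most $2\lambda$ in the
direction $\Psi(x,m)$, and Proposition~\ref{general} gives (\ref{calib-eq}).
$\triangle$

\medskip
For $q=2$, equation (\ref{root}) reads
\[
(\cF^2+\rho^2)(p-r_{i-1})=
\sum_{j=1}^{i-1}\bigl(K(\x_i,\x_j)+\rho^2(1-|m-M_j|)\bigr)(s_j-p_j),
\qquad s_{i-1}=\Pi_{i-1}(p).
\]
Thus step $i$ needs $i-1$ values of the kernel and a root of one piecewise
linear function on $\Gamma_i$. Choosing the forecast as a root is the device of
\citet{VTS05}. The vertical segments of $\Gamma_i$ play the role of the
tie-breaking coordinate of \citet{Vov05}.

\section{Competing with stationary strategies from RKHS under costs}
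\label{sec-rkhs}

We first allow fractional positions. A function $D$ with $\|D\|_\infty>1$ can be
divided by $\|D\|_+=\max\{1,\|D\|_\infty\}$, as in \citet{VT12}, so we assume
that $\|D\|_\infty\le1$.

\begin{theorem}\label{main}
For any $\rho>0$, there is a deterministic strategy $M$ such that, for any moves
of Stock Market, all $n$, and all $D\in\F$ with $\|D\|_\infty\le1$,
\begin{equation}\label{main-eq}
\K_n(M)\ge\K_n(D)-\sqrt{(\|D\|_\F^2+\rho^{-2})(\cF^2+\rho^2)V_n}.
\end{equation}
\end{theorem}
{\it Proof.} Consider any sequence $(p_i,M_i)\in\Gamma_i$. Apply (\ref{parts})
with $z_i=s_i$ for $i<n$ and $z_n=S_n$. Then $\Delta z_i=e_{i,n}+(p_i-s_{i-1})$.
Since $\ell_i\ge0$, every sequence of positions $m_i\in[-1,1]$ satisfies
\begin{equation}\label{any}
\K_n(m)\le\sum_{i=1}^n m_ie_{i,n}+\sum_{i=1}^n|p_i-s_{i-1}|.
\end{equation}
By (\ref{br}), this is an equality for $m=M$. Therefore
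\begin{equation}\label{reduce}
\K_n(m)-\K_n(M)\le\sum_{i=1}^n(m_i-M_i)e_{i,n}.
\end{equation}
For $m_i=D(\x_i)$ the right-hand side equals $(D\cdot w_n)-Eg_n(U)$. Hence
\begin{equation}\label{frac}
\K_n(D)-\K_n(M)\le\|D\|_\F\|w_n\|_\F+\|g_n\|_q .
\end{equation}
Now use the method of Theorem~\ref{calib} with $q=2$. By the Cauchy--Schwarz
inequality, the right-hand side of (\ref{frac}) is at most
$(\|D\|_\F^2+\rho^{-2})^{1/2}(\|w_n\|_\F^2+\rho^2\|g_n\|_2^2)^{1/2}$, and
(\ref{calib-eq}) completes the proof. $\triangle$

\medskip
With $\rho=1$, Theorem~\ref{main} and Lemma~\ref{lazy} give (\ref{new}) and
(\ref{twoV}). With $\rho^2=\cF/B$, the regret against the class
\[
\F_B=\{D\in\F:\ \|D\|_\F\le B,\ \|D\|_\infty\le1\}
\]
is at most $(\cF B+1)\sqrt{V_n}$ for all $n$. Section~\ref{sec-low} shows that
in general the factor $\cF B+1$ cannot be replaced by a number less than
$\cF B$.

Next we require {\it Trader} to be long or short by exactly one share. Rounding
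each position independently would cause costs linear in $n$. We use instead the
standard device of drawing one threshold $U$ before the game, and we put
\[
\tilde M_i=\chi_{M_i}(U)\quad(i\ge1),\qquad\tilde M_0=0.
\]
The rounding errors are then dependent, but Theorem~\ref{calib} controls them
through $g_n$.

\begin{theorem}\label{one-share}
Let Stock Market be oblivious, and let $M$ be given by Theorem~\ref{calib}. For
any $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all
$D\in\F$ with $\|D\|_\infty\le1$,
\[
\K_n(\tilde M)\ge\K_n(D)
-\sqrt{(\|D\|_\F^2+\beta\rho^{-2})(\cF^2+\rho^2)V_n}-2\gamma_0,
\]
where $\beta=(q-1)\delta^{-2/q}$. If $q=2+2\ln(1/\delta)$, then
$\beta\le e\,(1+2\ln(1/\delta))$.
\end{theorem}
{\it Proof.} Apply (\ref{parts}) to $\tilde M$, with the same $z_i$ as in the
previous proof. For $i\ge2$, the number $\Delta\tilde M_i$ is zero or has the
sign of $\Delta M_i$, so $\ell_i=0$ by (\ref{br}). Also $\ell_1\le2\gamma_0$. If
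$p_i\ne s_{i-1}$, then $M_i=\pm1$ and hence $\tilde M_i=M_i$. Consequently
\[
\K_n(\tilde M)\ge g_n(U)+\sum_{i=1}^n|p_i-s_{i-1}|-2\gamma_0 .
\]
Together with (\ref{any}), this gives
\begin{equation}\label{rounded}
\K_n(D)-\K_n(\tilde M)\le\|D\|_\F\|w_n\|_\F+|g_n(U)|+2\gamma_0.
\end{equation}
The market is oblivious, so the function $g_n$ does not depend on $U$. By
Markov's inequality, $|g_n(U)|\le\delta^{-1/q}\|g_n\|_q$ with probability at
least $1-\delta$. The bound now follows from the Cauchy--Schwarz inequality and
(\ref{calib-eq}). For the stated $q$ we have $\delta^{-2/q}\le e$. $\triangle$

\medskip
Some restriction on the market is needed here. If $\gamma_i=\gamma\ge\sigma>0$
and $\Delta S_i=-\sigma\tilde M_{i-1}$, then any strategy with values $\pm1$
loses at least $\sigma$ at every step, while $D=0$ loses nothing. Without costs
the restriction can be dropped, and we return to the setting of (\ref{old}).

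\begin{corollary}\label{nocost}
Let $\gamma_i=0$ and $S_i\in[0,1]$. Stock Market may use all earlier positions
of Trader, but not the current one, when it chooses $S_i$. There is a strategy
with values $\pm1$ such that, for any $n$ and $\delta\in(0,1)$, with probability
at least $1-\delta$, its regret to every $D\in\F$ with $\|D\|_\infty\le1$ is at
most
\[
\sqrt{(\|D\|_\F^2+1)(\cF^2+1)n}+\sqrt{2n\ln(1/\delta)}.
\]
\end{corollary}
{\it Proof.} Take $M$ from Theorem~\ref{main} with $\rho=1$, and hold
$\chi_{M_i}(U_i)$ shares, where the $U_i$ are independent copies of $U$. Here
$V_n\le n$. The variables $(M_i-\chi_{M_i}(U_i))\Delta S_i$ are martingale
differences, each with a conditional range of length at most $2$. By the
Azuma--Hoeffding inequality, their sum exceeds $\sqrt{2n\ln(1/\delta)}$ with
probability at most $\delta$. $\triangle$

\section{Universal consistency under costs}\label{sec-univ}

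Let $X$ be a compact metric space. When trading is costly, it is natural to let
the benchmark keep its position as long as this position remains acceptable. A
{\it band strategy} is a pair $f=(f^-,f^+)$ of continuous functions
$X\to[-1,1]$ with $f^-\le f^+$. Its position $m_i^f$ is the point of
$[f^-(\x_i),f^+(\x_i)]$ nearest to $m_{i-1}^f$, and $m_0^f=0$. The case
$f^-=f^+$ gives the continuous stationary strategies considered by
\citet{VT12}.

\begin{theorem}\label{consistent}
Suppose that $J_i\subseteq[0,1]$ for all $i$. There is a deterministic strategy
$M$ such that
\[
\liminf_{n\to\infty}\frac1n\bigl(\K_n(M)-\K_n(m^f)\bigr)\ge0
\]
for all band strategies $f$. If Stock Market is oblivious, then with probability
one the same holds for $\tilde M$, for all $f$ simultaneously.
\end{theorem}
{\it Proof.} Choose a sequence $f_1,f_2,\dots$ of band strategies that is dense
in the uniform norm. Replace the signal by
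$\x_i'=(m_i^{f_k})_{k\ge1}\in[-1,1]^{\mathbb N}$, which is known before
{\it Trader} moves. Let $\F$ be the RKHS with kernel $\sum_k2^{-k}x_kx'_k$. Then
$\cF=1$, and the $k$th coordinate function has norm at most $2^{k/2}$.

Use Theorem~\ref{calib} with $q=4$ and $\rho=1$. Since $V_n\le n+1$, both
$\|w_n\|_\F$ and $\|g_n\|_4$ are $O(\sqrt n)$. By (\ref{frac}), the assertion
about $M$ holds for every $f_k$. In an oblivious market
$E\sum_n(g_n(U)/n)^4<\infty$, so $g_n(U)/n\to0$ almost surely. On this event,
(\ref{rounded}) gives the assertion about $\tilde M$ for every $f_k$.

Now let $f$ be within $\epsilon$ of $f_k$. The position $m_i^f$ is the median of
$f^-(\x_i)$, $m_{i-1}^f$ and $f^+(\x_i)$, and the median is $1$-Lipschitz in the
maximum norm. By induction, $|m_i^f-m_i^{f_k}|\le\epsilon$ for all $i$. As
$|\Delta S_i|\le1$ and $\gamma_i\le1/2$, it follows that
$|\K_n(m^f)-\K_n(m^{f_k})|\le2\epsilon n$. It remains to let $\epsilon\to0$.
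$\triangle$

\section{Competing with arbitrary classes of trading strategies}
\label{sec-disc}

Let $X$ be any set and $\D$ any nonempty set of functions $X\to[-1,1]$. The
functions may be discontinuous, and $\D$ need not be convex. The regret against
$\D$ is
\[
R_n=\sup_{D\in\D}\K_n(D)-\K_n(M).
\]

Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. A {\it tree}
of depth $k\ge0$ is a sequence $(\xi_j,t_j)_{j\le k}$ in which $\xi_j\in X$ and
$t_j\ge0$ are functions of $\varepsilon_1,\dots,\varepsilon_{j-1}$. Define
\[
C(\D)=\sup\Bigl\{E\sup_{D\in\D}\sum_j\varepsilon_jt_jD(\xi_j):\
E\sum_jt_j^2=1\Bigr\},
\]
where the outer supremum is over trees of all depths. This is a weighted form of
the sequential Rademacher complexity of \citet{RST15}. Its definition does not
involve costs.

We give two examples. First, $C(\F_B)\le\cF B$, because
$E\|\sum_j\varepsilon_jt_j\Phi(\xi_j)\|_\F^2\le\cF^2E\sum_jt_j^2$. Second,
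$C(\D)\le\sqrt{2\ln N}$ for a class of $N$ functions. Indeed, for each $D$ and
$\eta>0$, the variable
$\exp\sum_j(\eta\varepsilon_jt_jD(\xi_j)-\eta^2t_j^2/2)$ has mean at most $1$,
so $C(\D)\le\eta^{-1}\ln N+\eta/2$ by Jensen's inequality.

\begin{theorem}\label{transfer}
Let $C=C(\D)<\infty$. For any $\lambda>0$, there is a deterministic strategy
such that, for any moves of Stock Market and all $n$,
\begin{equation}\label{transfer-eq}
R_n\le\frac{C^2}{4\lambda}+\lambda V_n.
\end{equation}
In particular, if $C>0$, $V>0$ and $\lambda=C/(2\sqrt V)$, then
$R_n\le C\sqrt V$ whenever $V_n\le V$.
\end{theorem}
{\it Proof.} We define the potential by Burkholder's extremal construction; see
\citet{FRS18} for its use in online learning. Let $\mathcal E$ be the space of
bounded functions $W:\D\to\R$ with the supremum norm, and put
\[
H(W)=\sup_{\rm trees}E\Bigl[\,\sup_{D\in\D}\Bigl(W(D)+
\sum_j\varepsilon_jt_jD(\xi_j)\Bigr)-\lambda\sum_jt_j^2\Bigr].
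\]
The tree of depth $0$ shows that $H(W)\ge\sup_DW(D)$. By the definition of $C$,
\[
H(0)\le\sup_{y\ge0}(Cy-\lambda y^2)=\frac{C^2}{4\lambda}.
\]
The function $H$ is a supremum of convex $1$-Lipschitz functions and is finite
at $0$. So it is finite, convex and $1$-Lipschitz. Also, $H(W+c)=H(W)+c$ for
every constant $c$.

Let $\phi_x(D)=D(x)$ and $t\ge0$. Take any two trees and extend them to the same
depth by steps of weight zero. Join them at a new root $(x,t)$, so that the
first is used after $\varepsilon_1=1$ and the second after $\varepsilon_1=-1$.
Taking the supremum over the two trees, we obtain
\[
\tfrac12H(W+t\phi_x)+\tfrac12H(W-t\phi_x)-\lambda t^2\le H(W).
\]
The left-hand side does not change when $\phi_x$ is replaced by
$\Psi(x,m)=\phi_x-m$. Since $W$ is arbitrary, the function
$t\mapsto H(W+t\Psi(x,m))-\lambda t^2$ is midpoint concave. It is continuous,
and hence concave. By (\ref{reduce}) and Proposition~\ref{general},
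\[
R_n\le\sup_{D\in\D}\sum_{i=1}^n(D(\x_i)-M_i)e_{i,n}
\le H\Bigl(\sum_{i=1}^ne_{i,n}\Psi(\x_i,M_i)\Bigr)
\le\frac{C^2}{4\lambda}+\lambda V_n.\qquad\triangle
\]

\section{Optimality of the bounds}\label{sec-low}

Fix $\gamma\ge0$ and $\sigma>0$. In this section {\it Trader} may randomize and
knows all parameters. Prices are not confined to $[0,1]$. Any example with a
finite horizon can be placed in $[0,1]$ by a shift and a change of the monetary
unit, which preserves the ratios $\gamma/\sigma$ and $R_n/\sqrt{V_n}$.

First we consider the lazy price. Let $\mathcal R(\D,V)=\inf\sup ER_n$. The
infimum is over strategies of {\it Trader}. The supremum is over all $n$ and all
finitely supported distributions on oblivious $(\gamma,\sigma)$-markets of
length $n$ such that $EV_n^{\rm lazy}\le V$. The next theorem says that, to the
leading order, costs affect the minimax regret only through the variation.

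\begin{theorem}\label{low-lazy}
For any class $\D$, any $\gamma\ge0$ and any $\sigma>0$,
\[
\lim_{V\to\infty}\frac{\mathcal R(\D,V)}{\sqrt V}=C(\D).
\]
This includes the case $C(\D)=\infty$.
\end{theorem}
{\it Proof.} Taking expectations in (\ref{transfer-eq}) and the infimum over
$\lambda$, we get $\mathcal R(\D,V)\le C(\D)\sqrt V$.

For the lower bound, fix a tree of depth $k$ with $E\sum_jt_j^2=1$, and put
$C'=E\sup_D\sum_j\varepsilon_jt_jD(\xi_j)$. Let $V$ be so large that
$L=\sqrt V-\sigma\sqrt k-\gamma>0$. Let $\tau_j$ be the multiple of $\sigma$ in
$(Lt_j,Lt_j+\sigma]$.

Run a symmetric random walk $z_i$ with steps $\pm\sigma$ and $z_0=0$, in $k$
phases. During phase $j$ the signal is $\xi_j$. The phase ends when the walk has
moved by $\pm\tau_j$ from its value at the start of the phase, and
$\varepsilon_j$ is defined as the sign of this move. By symmetry, these signs
are independent and fair. After phase $k$, the walk and the signal stay
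constant. Given the past, phase $j$ has expected length $\tau_j^2/\sigma^2$. So,
by Minkowski's inequality,
\[
E\sum_{i\ge1}(\Delta z_i)^2=E\sum_j\tau_j^2\le(L+\sigma\sqrt k)^2.
\]

Put $r_0=0$, let $r_i$ be the point of $[z_i-2\gamma,z_i+2\gamma]$ nearest to
$r_{i-1}$, and define the price by $S_i=(z_i+r_i)/2$. Then
$|\Delta r_i|\le\sigma$, so $|\Delta S_i|\le\sigma$. Both $z_i$ and $r_i$ lie in
$J_i$. If $\Delta r_i>0$, then $r_i$ is the bid and $z_i$ is the ask. If
$\Delta r_i<0$, their roles are exchanged. It follows that $r$ is the lazy price
of this market and that the maximum in (\ref{defV}) is attained at $z_i$. Since
$z$ is a martingale,
\[
Ev_i=E(\Delta z_i)^2+E(z_{i-1}-r_{i-1})^2-E(z_i-r_i)^2.
\]
Summing over $i$, we obtain
$EV_n^{\rm lazy}\le(L+\sigma\sqrt k)^2+\gamma^2\le V$ for every $n$.

The position $M_i$ is determined by $z_0,\dots,z_{i-1}$ and the private
randomness of {\it Trader}. Hence (\ref{parts}) gives $E\K_n(M)\le\gamma$. A
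stationary strategy changes its position at most $k$ times, so (\ref{parts}) also
gives
\begin{equation}\label{fewtrades}
\K_n(D)\ge\sum_{i=1}^nD(\x_i)\Delta z_i-(4k+1)\gamma .
\end{equation}
The sum in (\ref{fewtrades}) is bounded uniformly in $n$, $D$ and the path of
the walk. Almost surely phase $k$ ends, and from then on this sum equals
$\sum_j\varepsilon_j\tau_jD(\xi_j)\ge L\sum_j\varepsilon_jt_jD(\xi_j)-k\sigma$.
By bounded convergence,
\[
\liminf_{n\to\infty}ER_n\ge LC'-k\sigma-(4k+2)\gamma
\]
for every strategy of {\it Trader}. Thus
$\liminf_{V\to\infty}\mathcal R(\D,V)/\sqrt V\ge C'$. The supremum of $C'$ over
trees is $C(\D)$. $\triangle$

\medskip
Lemma~\ref{lazy} translates this result into terms of the gain in hindsight.
Let $\gamma>0$ and $0<C(\D)<\infty$. Under the constraint $EG_n\le G$, as
$G\to\infty$, the minimax regret lies between $(1-o(1))C(\D)\sqrt{4\gamma G}$
and $(1+o(1))C(\D)\sqrt{(4\gamma+\sigma)G}$.

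Now we fix the number of steps. Let $\mathcal R_n(\D)=\inf\sup ER_n$, where the
supremum is over all oblivious $(\gamma,\sigma)$-markets of length $n$. The
following theorem covers the Gaussian kernel and the kernel
$\frac12e^{-|x-x'|}$ of the Sobolev space $H^1(\R)$.

\begin{theorem}\label{low-mid}
Let $X=\R$ and $K(x,x')=\kappa(x-x')$, where $\kappa(0)>0$ and $\kappa(y)\to0$
as $|y|\to\infty$. Then, for any $B>0$, we have $C(\F_B)=\cF B$ and
\[
\lim_{n\to\infty}\frac{\mathcal R_n(\F_B)}{\sqrt{n\sigma(\sigma+2\gamma)}}
=\cF B .
\]
\end{theorem}
{\it Proof.} Put $\nu=\sigma(\sigma+2\gamma)$. Theorem~\ref{transfer} with the
mid price gives
$\mathcal R_n(\F_B)\le C(\F_B)\sqrt{n\nu}\le\cF B\sqrt{n\nu}$. So both claims
follow from a matching lower bound.

We use a martingale of the kind introduced by \citet{Kus95} for option pricing.
Let $\eta_0=1$, and let $\eta_i\in\{-1,1\}$ be a Markov chain that changes sign
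with probability $\pi=\sigma/(2\sigma+2\gamma)$. Put $S_0=0$,
$\Delta S_i=\sigma\eta_i$ and $z_i=S_i+\gamma\eta_i\in J_i$. Given the past,
$\Delta z_i$ equals $\sigma\eta_{i-1}$ with probability $1-\pi$ and
$-(\sigma+2\gamma)\eta_{i-1}$ with probability $\pi$. Its conditional mean is
$0$ and its conditional variance is $\nu$.

Fix $k$ and let $n\ge k$. Note that $\cF^2=\kappa(0)$. Choose points
$\xi_1,\dots,\xi_k$ so far apart that
\begin{equation}\label{apart}
\sum_{j=1}^k|K(x,\xi_j)|\le(1+1/n)\cF^2\qquad\text{for all }x.
\end{equation}
Divide the $n$ steps into $k$ consecutive blocks whose lengths differ by at most
one. In block $j$ the signal is $\xi_j$. Let $Y_j$ be the increment of $z$ over
this block.

Let $Q=\{d\in\R^k:\|d\|_\infty\le1,\ \|d\|_2\le\cF B\}$. For $d\in Q$, put
\[
D=\frac{1}{(1+1/n)\cF^2}\sum_{j=1}^kd_j\Phi(\xi_j).
\]
By (\ref{apart}), $\|D\|_\infty\le1$ and $|D(\xi_j)-d_j|\le2/n$. By the same
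inequality, the eigenvalues of the matrix $(K(\xi_j,\xi_l))$ are at most
$(1+1/n)\cF^2$, so $\|D\|_\F\le B$. Thus $D\in\F_B$. As in the previous proof,
$E\K_n(M)\le\gamma$ and (\ref{fewtrades}) holds. Since
$\sum_j|Y_j|\le n(\sigma+2\gamma)$, we obtain
\[
\mathcal R_n(\F_B)\ge E\varphi(Y)-2(\sigma+2\gamma)-(4k+2)\gamma,
\qquad\varphi(y)=\max_{d\in Q}(d\cdot y).
\]

A martingale with bounded increments and constant conditional variance satisfies
the invariance principle \citep[Chapter 4]{HH80}. Hence $Y/\sqrt{n\nu/k}$
converges in distribution to a standard Gaussian vector $Z\in\R^k$. The function
$\varphi$ is continuous, nonnegative and positively homogeneous. By Fatou's
lemma,
\[
\liminf_{n\to\infty}\frac{\mathcal R_n(\F_B)}{\sqrt{n\nu}}
\ge\frac{E\varphi(Z)}{\sqrt k}.
\]
As $k\to\infty$, we have $\|Z\|_2/\sqrt k\to1$ and $\|Z\|_\infty/\sqrt k\to0$ in
probability. So $\cF BZ/\|Z\|_2\in Q$ with probability tending to one, and
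$\varphi(Z)/\sqrt k\to\cF B$ in probability. A second application of Fatou's
lemma completes the proof. $\triangle$

\section{Conclusion}

The best response to calibrated forecasts remains a universal trading strategy
under proportional transaction costs, provided that the forecasts are calibrated
against their own projections onto the bid--ask interval. The quadratic
variation in the regret bound is then replaced by $V_n$. With the mid price as
the reference, the method attains the asymptotic minimax regret for a fixed
number of steps, for the kernels of Theorem~\ref{low-mid}. With the lazy price
and a fixed positive cost, its regret on a continuous path is bounded uniformly
in the frequency of trading, and the constant $C(\D)$ is optimal for every
class.

The strategy for an RKHS is explicit, whereas the potential of
Theorem~\ref{transfer} need not be efficiently computable. We have not
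determined the rate for classes with $C(\D)=\infty$, or for several stocks under
a joint constraint on positions. All guarantees are relative to a benchmark and
do not imply a positive gain. The strategies have not been tested on market
data.

\end{document}
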